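# Semidefinite global optimality conditions for polynomial minimization with box constraints: a dichotomy between degrees three and four

Claude

*Autonomous unpublished manuscript*

**Abstract** We study how large a fixed system of linear matrix inequalities in the coefficients of a polynomial must be if it is to recognize, with accuracy $\varepsilon$, that a given point is a global minimizer over a box. The dimension $n$ is fixed and the coefficients are normalized. For degree at most three, we construct a system of size $O(\log^n(1/\varepsilon))$. For degree at least four and $n\ge 15$, we prove that every such system has size at least $c\,\varepsilon^{-1/265}$, where $c>0$ is an absolute constant. The lower bound allows arbitrary auxiliary variables. It therefore applies to semidefinite descriptions of $L$-subdifferentials for every finite-dimensional space $L$, and to sums of squares in every basis. It also yields a compact convex semialgebraic set which has no semidefinite approximations of size polylogarithmic in $1/\varepsilon$.

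**Keywords** Global optimality conditions · Box constraints · $L$-subdifferentials · Polynomial optimization · Semidefinite representations · Lower bounds

**AMS subject classification** 90C26 · 90C22 · 90C46 · 14P10

## 1 Introduction

Consider the polynomial model problem

$$
\text{(P)}\qquad \min_{x\in\mathbb R^n} f(x)\quad\text{s.t.}\quad x\in S:=[-1,1]^n,
$$

where $f$ has degree at most $d$. Any box with non-empty interior can be brought to this form by scaling. For $d=2$, Jeyakumar, Rubinov and Wu [1], extending work of Beck and Teboulle [2], gave a sufficient condition for a point $\bar x$ to be a global minimizer. They underestimate $f$ by a member of the space $L$ of separable quadratic functions. For fixed $\bar x$, their condition is a system of linear matrix inequalities in the coefficients of $f$ and some auxiliary variables. They asked whether non-quadratic choices of $L$ could provide conditions for more general problems. Conditions for certain cubic problems and for general polynomials were later obtained in [3, 4].

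Semidefinite conditions cannot be exact in general. Exact descriptions exist for quadratic functions of at most three variables [5] and for some sparse problems [6]. However, Scheiderer [7] proved that the non-negative quartic forms in four or more variables have no semidefinite representation. Bodirsky, Kummer and Thom [8] proved the same for copositive matrices of order at least five, which rules out an exact condition at a vertex of $S$ already for $d=2$ and $n\geq 5$.

These results leave open the cost of a prescribed accuracy $\varepsilon$. Sum of squares hierarchies [9] reach this accuracy on the box with size $O(\varepsilon^{-n/2})$ [10]. Exponential convergence is known for trigonometric polynomials under local optimality assumptions [11]. Constructions of size polylogarithmic in $1/\varepsilon$ are also known for polyhedral approximation of the second-order cone [12] and for semidefinite approximation of the logarithm [13]. The lower bounds that we know of concern exact representations [7, 8, 14], a particular hierarchy [15], or a growing number of variables [16]. None of them excludes that, in each fixed dimension, a good choice of auxiliary functions gives polylogarithmic size for all polynomials of a given degree.

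The purpose of this paper is to determine the degrees for which this is possible. Normalize $f$ so that the absolute values of its coefficients sum to at most one. Let $N_{n,d}(\bar x,\varepsilon)$ be the least size of a semidefinite system which accepts every such $f$ minimized at $\bar x$, and which accepts $f$ only if $\bar x$ is $\varepsilon$-optimal. For every $\bar x\in S$ and $0<\varepsilon\le1$, we prove

$$
N_{n,d}(\bar x,\varepsilon)\le 2n(n+1)\bigl(75n^4\log(25/\varepsilon)\bigr)^n\qquad\text{if } d\le3,
$$

$$
N_{n,d}(\bar x,\varepsilon)\ge c\,\varepsilon^{-1/265}\qquad\text{if } d\ge4\text{ and } n\ge15.
$$

The second inequality is the main result. In this range, no semidefinite system improves on the known hierarchies by more than a power. We do not determine the best exponent or the least dimension.

The upper bound uses one partition of the box, refined geometrically towards the boundary. On each cell we use a diagonal shift, as in [1] and in the $\alpha$BB method [17]. Ari and Hildebrand [18] use a related covering by cells in integer quadratic programming.

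The lower bound starts from the local obstruction of Scheiderer [7], in the Taylor expansion form used by Fawzi [14]. That argument needs a smooth factorization, and it gives no control of the scale at which smoothness holds. We obtain this control by averaging an arbitrary factorization over ten additional variables.

The paper is organized as follows. Section 2 defines semidefinite tests and establishes the conditions for quadratic and cubic problems. Section 3 proves the lower bound for quartic problems. Section 4 gives a summary and some open questions.

## 2 Semidefinite tests and cubic minimization

We first fix notation. The space of real polynomials of degree at most $d$ in $n$ variables is denoted by $\mathcal P_{n,d}$. The sum of the absolute values of the coefficients of $f$ is denoted by $\|f\|$. We write $|\cdot|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix, and $\langle P,Q\rangle=\operatorname{tr}(PQ)$ for symmetric matrices. The space of symmetric matrices of order $N$ is $\mathbb S^N$.

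A subset $\mathcal T$ of a finite-dimensional space $V$ has a *semidefinite representation of size* $N\geq 1$ if

$$
\mathcal T=\{f\in V \mid (f,Z)\in\mathcal A\text{ for some } Z\succeq0\} \tag{1}
$$

for an affine subspace $\mathcal A$ of $V\times\mathbb S^N$. Linear equations and free auxiliary variables cost nothing in this definition. A linear inequality has size one, and sizes add when conditions are combined.

**$\varepsilon$-Tests.** Let $\bar x\in S$. A set $\mathcal T\subseteq\mathcal P_{n,d}$ is an *$\varepsilon$-test at $\bar x$* if

(a) $\mathcal T$ contains every $f$ with $\|f\|\le1$ for which $\bar x$ is a global minimizer of (P);

(b) every $f\in\mathcal T$ satisfies $f(x)\ge f(\bar x)-\varepsilon$ for all $x\in S$.

Thus $N_{n,d}(\bar x,\varepsilon)$ is the least size of a semidefinite representation of an $\varepsilon$-test at $\bar x$. The representation may depend on $\bar x$ and $\varepsilon$ in any way, but it is the same for all $f$. In particular, our lower bound does not concern algorithms that adapt their subproblems to $f$.

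A *cell* is a box $K=\prod_{i=1}^n[u_i,v_i]$ with $u_i<v_i$. Let $K^R$ be its enlargement by the factor $R$ about its centre. Define

$$
\mathcal Q(K):=\Bigl\{\sum_{i=1}^n\bigl[(x_i-u_i)\sigma_i+(v_i-x_i)\tau_i\bigr]\ \Big|\ \sigma_i,\tau_i\in\mathcal P_{n,2}\text{ are non-negative on }\mathbb R^n\Bigr\}.
$$

This convex cone has a semidefinite representation of size $2n(n+1)$, and its members are non-negative on $K$. An affine function that is non-negative on $K$ is a non-negative combination of the functions $x_i-u_i$ and $v_i-x_i$. So its product with any non-negative quadratic polynomial belongs to $\mathcal Q(K)$.

We begin by showing that this cone contains every cubic that is positive on a sufficiently large neighbourhood of $K$.

**Proposition 2.1.** *Let $R=37n^4$. If $p\in\mathcal P_{n,3}$ is positive on $K^R$, then $p\in\mathcal Q(K)$.*

*Proof* After scaling, $K=[-1,1]^n$. Let $x^0$ minimize $p$ over $K$, and write

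$$
p(x^0+h)=\Delta+g^{\mathrm T}h+q(h)+\psi(h),
$$

where $q$ is a quadratic form and $\psi$ is a cubic form. Then $\Delta>0$, and $g^{\mathrm T}h\ge0$ whenever $x^0+h\in K$. Put

$$
\rho:=36n^4,\qquad B(h):=q(h)+2\Delta|h|^2/\rho^2 .
$$

Since $p(x^0\pm h)>0$ for $|h|\le\rho$, we have

$$
|g^{\mathrm T}h+\psi(h)|\le\Delta+q(h)\qquad(|h|\le\rho). \tag{2}
$$

Let $|h|=\rho$. By (2), $B(h)=q(h)+2\Delta\ge\Delta$, so $B$ is positive definite. Applying (2) at $h$ and at $h/2$ gives

$$
|g^{\mathrm T}h+\psi(h)|\le B(h),\qquad |g^{\mathrm T}h+\tfrac14\psi(h)|\le2\Delta+\tfrac12q(h)\le\tfrac32B(h).
$$

Hence $|\psi(h)|\le4B(h)$. By homogeneity,

$$
|\psi(h)|\le 4B(h)|h|/\rho\qquad\text{for all }h\in\mathbb R^n. \tag{3}
$$

Choose an orthonormal basis $e_1,\dots,e_n$, with coordinates $w_i=e_i^{\mathrm T}h$, in which $B=\sum_i\beta_iw_i^2$ and $\beta_1\ge\dots\ge\beta_n>0$. Let $T$ be the symmetric trilinear form with $T(h,h,h)=\psi(h)$. For $i\le j\le k$, put $\theta=\sqrt{\beta_j/\beta_i}\le1$. Polarization gives

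$$
\theta\,T(e_i,e_j,e_k)=\frac1{24}\sum_{s,t=\pm1}st\,\psi(\theta e_i+se_j+te_k).
$$

Each vector on the right has length at most $3$, and the value of $B$ at it is at most $9\beta_j$. So (3) yields

$$
|T(e_i,e_j,e_k)|\le18\sqrt{\beta_i\beta_j}/\rho .
$$

Expand $\psi$ over all ordered triples of indices, and in each term separate a coordinate with the largest index. This writes $\psi$ as a sum of $n^3$ products $w\,r$, where $w$ is one of the coordinates $w_k$ and $r$ is a quadratic form with $|r|\le18B/\rho$. With $a=2\sqrt n$,

$$
\frac B{n^3}+wr=\frac12\Bigl(1+\frac wa\Bigr)\Bigl(\frac B{n^3}+ar\Bigr)+\frac12\Bigl(1-\frac wa\Bigr)\Bigl(\frac B{n^3}-ar\Bigr).
$$

The affine factors are non-negative on $K$, because $|h|\le a$ there. The quadratic factors are non-negative on $\mathbb R^n$, because $18a/\rho\le n^{-3}$. Summing these identities gives $B+\psi\in\mathcal Q(K)$.

It remains to consider

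$$
l:=p-B-\psi=g^{\mathrm T}h+\frac{2\Delta}{\rho^2}\Bigl[\frac{\rho^2}2-4n+\sum_{i=1}^n(4-h_i^2)\Bigr].
$$

Here $\rho^2/2\ge4n$, the functions $g^{\mathrm T}h$ and $2\pm h_i$ are non-negative on $K$, and

$$
4(4-h_i^2)=(2+h_i)(2-h_i)^2+(2-h_i)(2+h_i)^2 .
$$

Thus $l\in\mathcal Q(K)$, and so $p\in\mathcal Q(K)$. □

Note that $l$ is a separable quadratic function. If $p$ is quadratic, then $p-l=B$, so $l$ is, up to its constant term, an $L$-subgradient of $p$ at $x^0$ in the sense of [1].

**Theorem 2.1.** *Let $0<\varepsilon\le1$. There is an explicit partition $\mathcal K_\varepsilon$ of $S$ into at most $(75n^4\log(25/\varepsilon))^n$ cells such that, for every $\bar x\in S$ and $d\le3$, the condition*

$$
f-f(\bar x)+\varepsilon\in\mathcal Q(K)\qquad\text{for all }K\in\mathcal K_\varepsilon \tag{4}
$$

*defines an $\varepsilon$-test at $\bar x$ in $\mathcal P_{n,d}$. Consequently,*

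$$
N_{n,d}(\bar x,\varepsilon)\le2n(n+1)\bigl(75n^4\log(25/\varepsilon)\bigr)^n .
$$

*Proof* Put $\delta=\varepsilon/24$, $R=37n^4$ and

$$
t_j=(1+\delta)\bigl(1-(1-1/R)^j\bigr),\qquad j=0,1,\dots
$$

Cut $[-1,1]$ at those points $\pm t_j$ that lie in it. Since $t_j\ge1$ for $j\ge R\log(25/\varepsilon)$, this produces at most $75n^4\log(25/\varepsilon)$ intervals. Let $\mathcal K_\varepsilon$ consist of their $n$-fold products. We have $t_{j+1}-t_j=(1+\delta-t_j)/R$, so

$$
K^R\subseteq[-1-\delta,1+\delta]^n\qquad\text{for all }K\in\mathcal K_\varepsilon .
$$

Property (b) holds because the cells cover $S$. To verify (a), let $\|f\|\le1$ and let $\bar x$ be a global minimizer. On $[-2,2]^n$ we have $\sum_i|\partial_if|\le12$. Hence

$$
f-f(\bar x)+\varepsilon\ge\varepsilon-12\delta>0\qquad\text{on }[-1-\delta,1+\delta]^n,
$$

and (4) follows from Proposition 2.1. □

We next derive a condition which ensures exact global optimality. Let $\mu(\bar x)$ be the least positive distance from $\bar x$ to a facet of $S$.

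**Corollary 2.1.** *Let $d\le3$ and $0<\varepsilon\le1/(2n)$. Put $r=\min\{\mu(\bar x),\varepsilon/4\}$. There is a semidefinite condition on $f$, of size $O(\log^n(1/r))$ for fixed $n$, which implies that $\bar x$ is a global minimizer of* (P), *and which holds whenever*

$$
\|f\|\le1\quad\text{and}\quad f(x)-f(\bar x)\ge\varepsilon|x-\bar x|^2\ \text{ for all }x\in S. \tag{5}
$$

*Proof* Put $\eta=\varepsilon r^2/4$. We require that

- $\|f\|\le1$;
- $\nabla f(\bar x)^{\mathrm T}(x-\bar x)\ge0$ for all $x\in S$;
- $\tilde f:=\frac12\bigl(f-\frac\varepsilon2|x-\bar x|^2\bigr)$ passes the test (4) with accuracy $\eta/2$.

The first two requirements are polyhedral, and $\eta\ge r^3$, so the size is as stated. The coefficient norm of $|x-\bar x|^2$ is at most $4n$. Thus (5) implies that $\|\tilde f\|\le1$ and that $\bar x$ minimizes $\tilde f$ on $S$, so all three requirements hold.

Conversely, suppose that they hold. Then

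$$
f(\bar x+h)-f(\bar x)\ge\tfrac\varepsilon2|h|^2-\eta\qquad(\bar x+h\in S). \tag{6}
$$

Assume that $f(\bar x+h)<f(\bar x)$ for some such $h$. By (6), $|h|<r$. Choose $\lambda>1$ with $|\lambda h|=r$. Then $\bar x+\lambda h\in S$, since $r\le\mu(\bar x)$. Let $\psi$ be the cubic part of $f$. The first-order condition gives

$$
f(\bar x+\lambda h)-f(\bar x)\le\lambda^2\bigl(f(\bar x+h)-f(\bar x)\bigr)+(\lambda^3-\lambda^2)\psi(h)<r^3 .
$$

By (6), the left side is at least $\varepsilon r^2/4\ge r^3$, a contradiction. □

The following example shows the role of the geometric partition.

**Example 2.1.** Consider $f(x)=x_1x_2$ on $[0,1]^2$, with the global minimizer $\bar x=0$. The condition of [1, Theorem 2.1] fails, since the gradient vanishes at $\bar x$ and the Hessian is indefinite.

Let $\varepsilon=2^{-k}$, and cut both axes at $\varepsilon,2\varepsilon,4\varepsilon,\dots$ On a cell $[u_1,u_1+a]\times[u_2,u_2+b]$, put $h=x-u$. Then

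$$
f+\varepsilon=\frac{(bh_1+ah_2)^2}{2ab}+l,\qquad l=\varepsilon+u_1u_2+u_2h_1+u_1h_2-\frac b{2a}h_1^2-\frac a{2b}h_2^2 .
$$

On the cell, $l\ge\varepsilon+u_1u_2-ab$. If $u_1u_2=0$ then $ab\le\varepsilon$, and otherwise $ab\le u_1u_2$. So $(k+1)^2$ separable quadratic underestimators certify $\bar x$ with accuracy $2^{-k}$.

## 3 Quartic minimization

In this section, we show that Theorem 2.1 has no counterpart in degree four once $n\geq 15$. Throughout, $c$ and $C$ denote positive absolute constants which may change from line to line. We use the form of Choi and Lam [19],

$$
M(a)=a_1^4+a_2^2a_3^2+a_3^2a_4^2+a_4^2a_2^2-4a_1a_2a_3a_4 .
$$

It is non-negative on $\mathbb R^4$ and is not a sum of squares of polynomials. The cone of sums of squares in $\mathcal P_{4,4}$ is closed [20]. Hence there is $c_0>0$ such that

$$
\max_{|h|\le s}\bigl|\,|G(h)|^2-M(h)\bigr|\ge c_0s^4 \tag{7}
$$

for every $s>0$ and every polynomial map $G$ of degree at most two, with values in a Euclidean space of any dimension. The case of general $s$ follows from $s=1$ by homogeneity.

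Let $\mathbb B$ be the closed unit ball of $\mathbb R^{14}$, and let $\mathcal O$ be the set of $4\times14$ matrices with orthonormal rows. We first convert a test into a bounded factorization of the functions $M(\Lambda y-b)$. This step follows the factorization theorem of [21] and a rescaling idea from [22].

**Proposition 3.1.** *Let $n\ge15$, $d\ge4$ and $0<\varepsilon\le1$. Suppose that an $\varepsilon$-test at $\bar x$ has a semidefinite representation of size $N$. Then there are an integer $1\le m\le N+1$, a Borel map $Q:\mathbb B\to\mathbb S^m$, and matrices $P_{\Lambda,b}\in\mathbb S^m$ such that*

$$
Q(y)\succeq0,\quad P_{\Lambda,b}\succeq0,\quad \operatorname{tr}Q(y)\le m,\quad\operatorname{tr}P_{\Lambda,b}\le C,
$$

$$
\bigl|\langle P_{\Lambda,b},Q(y)\rangle-M(\Lambda y-b)\bigr|\le C\varepsilon \tag{8}
$$

*for all $y\in\mathbb B$, $\Lambda\in\mathcal O$ and $b\in\mathbb R^4$ with $|b|\le1$.*

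*Proof* Let the test $\mathcal T$ be given by (1). Choose a feasible pair $(f_0,Z_0)$ with $Z_0$ of maximal rank. The range of every feasible $Z$ lies in that of $Z_0$, since $(Z+Z_0)/2$ is feasible too. After restricting to this range, we may assume that $Z_0\succ0$.

For $x\in S$, the affine function $f\mapsto f(x)-f(\bar x)+\varepsilon$ is non-negative on $\mathcal T$. By semidefinite duality under Slater's condition, there are $Y_x\succeq0$ and $\kappa_x\ge0$ such that

$$
f(x)-f(\bar x)+\varepsilon=\langle Z,Y_x\rangle+\kappa_x=\langle Z\oplus1,\ Y_x\oplus\kappa_x\rangle \tag{9}
$$

for every feasible pair $(f,Z)$.

Write $y=(x_2,\dots,x_{15})$, and define $\bar y$ similarly. Choose $e\in\{-1,1\}$ with $\bar x_1+e\in[-1,1]$, and put

$$
f_{\Lambda,b}(x)=\gamma\,M\bigl(\Lambda(y-\bar y)-e(x_1-\bar x_1)(b-\Lambda\bar y)\bigr).
$$

For a sufficiently small absolute constant $\gamma>0$, we have $\|f_{\Lambda,b}\|\le1$ for all $\Lambda$ and $b$. This polynomial is non-negative and vanishes at $\bar x$, so it belongs to $\mathcal T$. When $x_1=\bar x_1+e$, it equals $\gamma M(\Lambda y-b)$. Fix the remaining coordinates of $x$, if any. Then (9) provides positive semidefinite matrices with

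$$
\langle P_{\Lambda,b},Q_y\rangle=M(\Lambda y-b)+\varepsilon/\gamma\qquad(y\in\mathbb B).
$$

Partition $\mathbb B$ into finitely many Borel sets of diameter at most $\varepsilon$. On each of them, let $Q(y)=Q_{y'}$ for one of its points $y'$. This gives (8).

Finally, compress all matrices to the orthogonal complement of the common kernel of the $Q(y)$, and let $m$ be its dimension. Let $Q_*\succ0$ maximize the determinant over the convex hull of the finitely many values of $Q$. First-order optimality gives $\operatorname{tr}(Q_*^{-1}Q(y))\le m$. Also, (8) gives $\langle P_{\Lambda,b},Q_*\rangle\le C$. Replacing $Q(y)$ by $Q_*^{-1/2}Q(y)Q_*^{-1/2}$ and $P_{\Lambda,b}$ by $Q_*^{1/2}P_{\Lambda,b}Q_*^{1/2}$ completes the proof. □

The map $Q$ may oscillate rapidly. However, $M(\Lambda y-b)$ is constant on each ten-dimensional slice $\{\Lambda y=a\}$. We may therefore integrate $Q$ over these slices without losing either (8) or positive semidefiniteness. The classical smoothing property of the Radon transform (see [23]) then allows us to replace $Q$ by a matrix polynomial of the same order.

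We say that a matrix polynomial $W:\mathbb R^4\to\mathbb S^m$ of degree at most four is a *$\delta$-model* if

- $W(h)\succ0$ for all $h\in[-2,2]^4$;
- for each $z\in[-1,1]^4$ there is $P_z\succeq0$ such that

$$
\bigl|\langle P_z,W(h)\rangle-M(h-z)\bigr|\le\delta\qquad\text{for all }h\in[-2,2]^4. \tag{10}
$$

**Proposition 3.2.** *There is an absolute constant $\varepsilon_0>0$ such that, under the assumptions of Proposition 3.1 with $\varepsilon\le\varepsilon_0$, there is a $\delta$-model of order $m\le N+1$ with $\delta=Cm\,\varepsilon^{1/5}$.*

*Proof* Extend $Q$ by zero outside $\mathbb B$. For $\Lambda\in\mathcal O$ and $a\in\mathbb R^4$, define

$$
H_\Lambda(a)=\int_{\{\Lambda y=a\}}Q(y)\,d\sigma(y)\succeq0,
$$

where $\sigma$ is ten-dimensional Lebesgue measure. The Fourier transforms satisfy $\widehat H_\Lambda(\xi)=\widehat Q(\Lambda^{\mathrm T}\xi)$.

Choose $\Lambda$ from the rotation-invariant distribution on $\mathcal O$. For fixed $\xi$, the vector $\Lambda^{\mathrm T}\xi$ is uniformly distributed on the sphere of radius $|\xi|$ in $\mathbb R^{14}$. Polar coordinates and Plancherel's theorem give

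$$
\mathbb E_\Lambda\int_{\mathbb R^4}|\xi|^{10}|\widehat H_\Lambda(\xi)|^2d\xi
=C\int_{\mathbb R^{14}}|\widehat Q(\zeta)|^2d\zeta\le Cm^2 ,
$$

where we used $|Q(y)|\le\operatorname{tr}Q(y)\le m$. Hence we can fix $\Lambda$ such that $H:=H_\Lambda$ has square-integrable weak derivatives up to order five, with

$$
\|\nabla^5H\|_{L^2(\mathbb R^4)}\le Cm. \tag{11}
$$

By the Sobolev embedding theorem, we may take $H$ to be continuous.

For $|a|<1$, the slice $\mathbb B\cap\{\Lambda y=a\}$ has measure $\omega(a)=\omega(0)(1-|a|^2)^5$. Integrating (8) over it gives

$$
\bigl|\langle P_{\Lambda,b},H(a)\rangle-\omega(a)M(a-b)\bigr|\le C\varepsilon\qquad(|a|<1,\ |b|\le1). \tag{12}
$$

Put $r=\varepsilon^{1/5}$. If $\varepsilon_0$ is small enough, the ball $\{|a|\le1/2\}$ contains at least $cr^{-4}$ disjoint cubes of side $4r$. By (11), one of them, $U=a^0+r[-2,2]^4$, satisfies $\|\nabla^5H\|_{L^2(U)}\le Cmr^2$.

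We now use the Bramble–Hilbert lemma together with the Sobolev inequality [24, Chap. 4]. On a cube $U\subset\mathbb R^4$ of side $4r$, they show that a function $u$ with square-integrable weak derivatives up to order five is within $Cr^3\|\nabla^5u\|_{L^2(U)}$, in the uniform norm, of a polynomial of degree at most four. Apply this to each entry of $H$, and add the squares of the errors. We obtain a symmetric matrix polynomial $\Pi$ of degree at most four such that

$$
|H(a)-\Pi(a)|\le C_1mr^5\qquad(a\in U),
$$

where $C_1>0$ is an absolute constant. Define

$$
W(h)=\frac{\Pi(a^0+rh)+2C_1mr^5I}{\omega(a^0)\,r^4},\qquad P_z=P_{\Lambda,\,a^0+rz}.
$$

Since $H\succeq0$, the matrix $W(h)$ is positive definite on $[-2,2]^4$. Moreover, $\omega(a^0)\ge c$ and $\operatorname{tr}P_z\le C$. So (12) and the homogeneity of $M$ yield

$$
\Bigl|\langle P_z,W(h)\rangle-\frac{\omega(a^0+rh)}{\omega(a^0)}M(h-z)\Bigr|\le C\Bigl(mr+\frac\varepsilon{r^4}\Bigr)\le Cmr .
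$$

The quotient of the two values of $\omega$ differs from $1$ by at most $Cr$. This proves (10). □

We now show that an accurate model must have large order.

**Proposition 3.3.** *If a $\delta$-model of order $m$ exists, then $\delta\ge c\,m^{-52}$.*

*Proof* Let $W$ be such a model. We proceed in three steps.

*Step 1.* Let $D_k$ be the $k$th leading principal minor of $W$, and put $D_0=1$. Let $v_k$ be the vector whose $i$th entry is the minor of $W$ with rows $1,\dots,k-1,i$ and columns $1,\dots,k$. All these polynomials have degree at most $4m$, and each $D_k$ is positive on $[-2,2]^4$. Symmetric Gaussian elimination gives

$$
W=\sum_{k=1}^m\frac{v_kv_k^{\mathrm T}}{D_{k-1}D_k}. \tag{13}
$$

We look for a point near which all the denominators vary slowly.

Let $u$ be a polynomial of degree at most $4m$ on $\mathbb R^4$, let $1\le j\le4$, and let $t>0$. Consider a line parallel to the $j$th axis on which $u$ does not vanish identically. On this line,

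$$
\frac{\partial_ju}{u}=\sum_\xi\frac1{h_j-\xi},
$$

where the sum is over at most $4m$ complex roots. Thus $|\partial_ju|\le t|u|$ at all points whose distance from the roots is at least $4m/t$. The other points form a set of length at most $32m^2/t$. On a line where $u$ vanishes identically, the inequality is trivial. So it fails on a subset of $[-1,1]^4$ of volume at most $256m^2/t$.

Apply this for $j=1,\dots,4$ to all non-zero derivatives $u=\partial^\alpha D_k$ with $1\le k\le m$. There are at most $m(4m+1)^4\le625m^5$ of them. For $t=10^5m^7$, the total exceptional volume is at most $6.4<16$. Choose $z\in[-1,1]^4$ outside all the exceptional sets. Induction on the order $|\alpha|$ of the derivative gives

$$
|\partial^\alpha D_k(z)|\le t^{|\alpha|}D_k(z)\qquad\text{for all }k,\alpha .
$$

Put $\rho=1/(8t)$. By Taylor's formula, for $|h|\le\rho$,

$$
\Bigl|\frac{D_k(z+h)}{D_k(z)}-1\Bigr|\le e^{2t|h|}-1\le0.3\,\frac{|h|}\rho . \tag{14}
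$$

*Step 2.* We freeze the denominators at $z$. Define a polynomial map $G:\mathbb R^4\to\mathbb R^{m^2}$, of degree at most $4m$, by

$$
G(h)=\left(\frac{P_z^{1/2}\,v_k(z+h)}{\sqrt{D_{k-1}(z)D_k(z)}}\right)_{k=1,\dots,m}.
$$

By (13), $\langle P_z,W(z+h)\rangle$ is a sum of $m$ non-negative terms. By (14), the corresponding terms of $|G(h)|^2$ differ from them by factors within $|h|/\rho$ of $1$. Since $0\le M(h)\le C|h|^4$, it follows from (10) that

$$
\bigl|\,|G(h)|^2-M(h)\bigr|\le C\bigl(|h|^5/\rho+\delta\bigr)\qquad(|h|\le\rho). \tag{15}
$$

*Step 3.* Let $0<\theta\le1$, and put $s=\theta\rho m^{-6}$. Suppose that $\delta\le\theta s^4$. The constants $C$ in this step do not depend on $\theta$.

By (15), $|G(h)|\le C\rho^2$ for $|h|\le\rho$. Markov's inequality [25, Chap. 5] states that a univariate polynomial $u$ of degree at most $k$ satisfies $\max|u'|\le k^2\rho^{-1}\max|u|$ on $[-\rho,\rho]$. Apply it three times to $\tau\mapsto\xi^{\mathrm T}G(\tau e)$, for arbitrary unit vectors $\xi$ and $e$. The third derivative is then bounded by $Cm^6/\rho$.

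Let $G_2$ be the Taylor polynomial of $G$ of degree two at the origin. We obtain

$$
|G(h)-G_2(h)|\le Cm^6|h|^3/\rho\le C\theta s^2\qquad(|h|\le s).
$$

On the same ball, (15) gives $\bigl||G(h)|^2-M(h)\bigr|\le C\theta s^4$, and hence $|G(h)|\le Cs^2$. Therefore,

$$
\bigl|\,|G_2(h)|^2-M(h)\bigr|\le C\theta s^4\qquad(|h|\le s).
$$

This contradicts (7) if $\theta$ is a sufficiently small absolute constant. For this $\theta$, we conclude that

$$
\delta>\theta s^4=\theta^5\rho^4m^{-24}=c\,m^{-52}. \qquad\square
$$

Combining these propositions, we obtain the main result.

**Theorem 3.1.** *There is an absolute constant $c>0$ such that, for all $n\ge15$, $d\ge4$, $\bar x\in S$ and $0<\varepsilon\le1$,*

$$
N_{n,d}(\bar x,\varepsilon)\ge c\,\varepsilon^{-1/265}.
$$

*Proof* Let $N=N_{n,d}(\bar x,\varepsilon)$. If $\varepsilon\le\varepsilon_0$, Propositions 3.2 and 3.3 give $Cm\varepsilon^{1/5}\ge cm^{-52}$ for some $m\le N+1\le2N$. Hence $N^{53}\ge c\,\varepsilon^{-1/5}$, which is the assertion. Since $N\ge1$, the case $\varepsilon>\varepsilon_0$ is covered by decreasing $c$. □

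Observe that a power of $1/\varepsilon$ is also sufficient. Take a grid of spacing at most $\sqrt\varepsilon/d$ that includes the endpoints of each axis. Require that $\|f\|\le1$ and that $f\ge f(\bar x)$ at all grid points. Rounding a global minimizer to the grid, within its minimal face, increases $f$ by at most $\varepsilon/2$, because the first-order term vanishes. So this is an $\varepsilon$-test, and $N_{n,d}(\bar x,\varepsilon)=O(\varepsilon^{-n/2})$ for fixed $n$ and $d$.

Let us now apply Theorem 3.1 to conditions that ensure exact global optimality. The first corollary should be compared with Corollary 2.1.

**Corollary 3.1.** *Let $n\ge15$, $d\ge4$ and $0<\varepsilon\le1/(8n)$. Suppose that a semidefinite condition on $f\in\mathcal P_{n,d}$ implies that $\bar x$ is a global minimizer of* (P), *and holds for all $f$ satisfying* (5). *Then its size is at least $c\,(8n\varepsilon)^{-1/265}$.*

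*Proof* Accept $f$ when $f':=\frac12f+\varepsilon|x-\bar x|^2$ satisfies the condition. If $\|f\|\le1$ and $\bar x$ minimizes $f$ on $S$, then $f'$ satisfies (5), so $f$ is accepted. If $f$ is accepted, then $f\ge f(\bar x)-8n\varepsilon$ on $S$. We have obtained an $8n\varepsilon$-test of the same size. □

The next corollary addresses the question of [1] on non-quadratic $L$. Recall that $l\in L$ is an $L$-subgradient of $f$ at $\bar x$, relative to $S$, if $\bar x$ minimizes $f-l$ on $S$.

**Corollary 3.2.** *Let $n\ge15$, $d\ge4$ and $0<\varepsilon\le1$. Let $L$ be any finite-dimensional space of real functions on $S$. Let $\mathcal C\subseteq\mathcal P_{n,d}+L$ and $\mathcal D\subseteq L$ have semidefinite representations of sizes $N_1$ and $N_2$. Assume that*

1°. *every member of $\mathcal C$ attains its minimum over $S$ at $\bar x$;*

2°. *every $l\in\mathcal D$ satisfies $l\ge l(\bar x)-\varepsilon$ on $S$;*

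3°. *for every $f\in\mathcal P_{n,d}$ with $\|f\|\le1$ that is minimized at $\bar x$, there is $l\in\mathcal D$ with $f-l\in\mathcal C$.*

*Then $N_1+N_2\ge c\,\varepsilon^{-1/265}$.*

*Proof* The set $(\mathcal C+\mathcal D)\cap\mathcal P_{n,d}$ is an $\varepsilon$-test with a representation of size $N_1+N_2$. □

We also obtain a quantitative strengthening of Scheiderer's theorem [7] that convex semialgebraic sets need not have semidefinite representations.

**Corollary 3.3.** *Let $\mathcal N=\{p\in\mathcal P_{15,4}\mid \|p\|\le2,\ p\ge0\text{ on }S\}$, which is a compact convex semialgebraic set. Let $0<\varepsilon\le1$. If $\mathcal T\supseteq\mathcal N$ and every member of $\mathcal T$ is within distance $\varepsilon$ of $\mathcal N$ in the norm $\|\cdot\|$, then every semidefinite representation of $\mathcal T$ has size at least $c\,\varepsilon^{-1/265}$.*

*Proof* We have $|p(x)|\le\|p\|$ on $S$. Hence $\{f\mid f-f(0)\in\mathcal T\}$ is an $\varepsilon$-test at $0$. □

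**Example 3.1.** Let $n\ge15$, and let $V$ be a space of real functions on $S$ with a basis $\phi=(\phi_1,\dots,\phi_N)$. Suppose that, for every quartic $f$ with $\|f\|\le1$, the function $f-\min_Sf+\varepsilon$ is a sum of squares of members of $V$. The condition

$$
f(x)-f(\bar x)+\varepsilon=\phi(x)^{\mathrm T}Z\phi(x)\quad\text{for all }x\in S,\qquad Z\succeq0,
$$

has the form (1) and defines an $\varepsilon$-test. So $N\ge c\,\varepsilon^{-1/265}$. No regularity of the $\phi_i$ is needed. They may be polynomials, trigonometric functions of arbitrary frequencies, rational functions, or splines on any fixed partition. In contrast, (4) provides such a space of dimension $O(\log^n(1/\varepsilon))$ for cubic $f$.

## 4 Conclusion and future work

We have shown that the size of semidefinite global optimality conditions on a box changes sharply between degrees three and four. For quadratic and cubic objectives in fixed dimension, one geometric partition gives conditions of size polylogarithmic in $1/\varepsilon$. For quartic objectives in at least fifteen variables, a positive power of $1/\varepsilon$ is necessary and sufficient. No choice of non-quadratic underestimators avoids this cost, as long as the resulting condition is a fixed semidefinite system.

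Several questions remain. The exponent $1/265$ has not been optimized, and we do not know whether the correct exponent grows with $n$. Our smoothing argument uses additional variables, so it leaves quartic problems in at most fourteen variables open. Finally, it would be useful to know whether the exponent $n$ of the logarithm in Theorem 2.1 can be reduced.
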